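\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\SD}{\mathsf{SD}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{Limits of Nested Risk Measures in General Models of Finance}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
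This paper studies the continuous-time limit of nested law invariant coherent
risk measures on arbitrary filtered probability spaces. For risk measures which
are continuous and approach the expectation as the time step vanishes, we show
that the limit exists in every model and for every bounded claim if and only if
two static conditions hold. The limit then solves a backward equation driven by
the local characteristics of its own martingale part. In every model carrying a
Brownian motion we also give necessary and sufficient conditions for the limit
to be the good-deal bound with a constant Sharpe ratio.

For the divisible families of Pichler and Schlotter the order $p=2$ is
critical. If $p<2$, the Sharpe ratio determines the limit in all models and for
all square integrable claims. For $p=2$ this is true of all families exactly in
the models without a jump intensity. For $p>2$ the limit may fail to exist for
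a bounded claim in the Black--Scholes model, although it exists for continuous,
polynomially growing functionals of diffusions with Lipschitz coefficients.

\bigskip
\textbf{Classification:} 91G70, 60H10, 60G44
\end{abstract}

\section{Introduction}

This paper asks when nested risk measures have a limit in continuous time, and
when a single number describes that limit. The model is any filtered
probability space and the claim is any bounded random variable.

Our starting point is the work of \citet{PS}. They call a family $(\rho_h)$ of
coherent risk measures on $L^p$ \emph{divisible} if its risk premium is of
order $\sqrt h$ and is asymptotic to $s_\rho\sqrt h$ for a standard normal
variable. Their main result (Theorem~15, based on Proposition~11) concerns a
payoff $\Psi(X_T)$ of a scalar It\^o diffusion. If the value function defined
by the nested limit is of class $C^2$ and meets a H\"older condition, then it
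solves the usual pricing equation with the additional term
\[
s_\rho\,|\sigma\,V_x|.
\]
The risk measures thus enter only through $s_\rho$, which is a Sharpe ratio.

Limit theorems for iterated risk measures are known for specific sources of
noise. \citet{Stadje} obtains Brownian backward equations from rescaled convex
risk measures on random walks, and \citet{MPS} obtain backward equations with
L\'evy jumps from spectral risk measures on lattices. Both allow path-dependent
claims. \citet{PelsserStadje} and \citet{PelsserS} iterate actuarial
valuations. The latter observe that two premium principles may have the same
limit for diffusions and different limits for jump diffusions. \citet{FKN}
treat penalties based on optimal transport by semigroup methods. The stability
theory of \citet{PPS} covers general filtrations and starts from given
Lipschitz drivers. The conditions in these limit theorems are sufficient ones.
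Several of them also discretize the noise or go beyond coherent risk measures,
which we do not. For an axiomatic justification of nesting in discrete time we
refer to \citet{BPS}.

We first characterize existence (Theorems~\ref{thm:exist}
and~\ref{thm:necessary}). Suppose that each $\rho_h$ is continuous and that
$\rho_h$ tends to the expectation as $h\downarrow0$. Then the limit exists in
all models and for all bounded claims if and only if the family is \emph{almost
dominated} and the risk per unit of time converges for truncated increments of
L\'evy processes. The first condition is a bound of order $\sqrt h$ in $L^2$,
up to a small multiple of $h$ in $L^\infty$. It resembles the criterion of
\citet{OvZ} for contiguity of product measures. We need no Markov property, no
smoothness and no martingale representation in the given filtration. Quadratic
variations may be singular, and jumps may occur at predictable times.

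We then ask whether a Sharpe ratio describes the limit, that is, whether the
limit is a good-deal bound in the spirit of \citet{CSR}.
Theorem~\ref{thm:sharpe} gives three conditions which are sufficient in every
model and necessary in every model carrying a Brownian motion.

For divisible families the answer depends on $p$. If $p<2$, the conclusion of
Pichler and Schlotter, written as a backward equation, holds in every model and
for every square integrable claim. For $p=2$ it holds for all families exactly
when the model has no jump intensity. For $p>2$ the nested mean semi-deviation
has no limit for some bounded claim in the Black--Scholes model. For every $p$
we prove convergence for continuous functionals of polynomial growth of
diffusions with Lipschitz coefficients. If the coefficients are also continuous
in time, this gives the pricing equation for such payoffs in the viscosity
sense, with no assumption on the value function.

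\section{Preliminaries on families of risk measures}

Throughout, a \emph{risk measure} is a functional $\rho$ on the bounded random
variables of an atomless probability space which is law invariant and coherent
in the sense of \citet{ADEH}: it is monotone, translation equivariant,
subadditive and positively homogeneous. By \citet{Kusuoka} and \citet{JST},
these are exactly the functionals
\begin{equation}\label{eq:kusuoka}
\rho(X)=\sup_{\phi\in\mathcal S}\int_0^1\phi(u)F_X^{-1}(u)\dd u,
\end{equation}
where $\mathcal S$ is a set of nondecreasing probability densities on $(0,1)$,
which may be taken countable. It follows that $\rho\ge\E$, that
$\int\phi f\le\rho(f)$ for $\phi\in\mathcal S$ and bounded $f$ on $(0,1)$, and
that $\rho(X+X')\ge\rho(X)$ if $X'$ is centered and independent of $X$. The
conditional risk $\rho(X\mid\mathcal G)$ is the value of \eqref{eq:kusuoka} at
the conditional law of $X$ given $\mathcal G$. It satisfies the conditional
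forms of the axioms. We write $[x]_K:=(x\wedge K)\vee(-K)$.

\subsection{Nesting along partitions}

Fix $T>0$. A \emph{model} is a filtered probability space
$(\Omega,\F,(\F_t)_{t\le T},P)$ with the usual conditions, and a \emph{claim}
is an $\F_T$-measurable random variable. We put $\E_t:=\E(\cdot\mid\F_t)$. From
now on $\rho=(\rho_h)_{h>0}$ is a family of risk measures with representing
sets $\mathcal S_h$. Only small $h$ matter, and partitions are always taken
sufficiently fine.

\begin{defn}[Nested limit]
For a partition $\cP=(t_0,\dots,t_k)$ of $[t,T]$ let $\Delta_i:=t_{i+1}-t_i$,
$\rho^{t_i}:=\rho_{\Delta_i}(\cdot\mid\F_{t_i})$ and
\[
\rho^{\cP}(Y):=\rho^{t_0}\big(\cdots\rho^{t_{k-1}}(Y)\cdots\big).
\]
We denote by $\rho^{t:T}(Y)$ the limit in probability of $\rho^\cP(Y)$ as the
mesh $\|\cP\|$ tends to zero, if it exists.
\end{defn}

\citet{PS} use almost sure limits. The two notions agree when the initial sigma
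algebra is trivial, as it is in our counterexamples and for diffusions with a
given starting point. The partition \emph{of step $h$} has cells of length $h$,
except that the last cell may be shorter.

Subadditivity and monotonicity give
$|\rho^\cP(Y)-\rho^\cP(Y')|\le\rho^\cP(|Y-Y'|)$. If $U_i$ is
$\F_{t_i}$-measurable and $e_i:=\rho^{t_i}(U_{i+1}-U_i)$, then translation
equivariance and backward induction give
\begin{equation}\label{eq:tele}
\rho^\cP\Big(U_k-\sum_ie_i\Big)=U_0,\qquad\text{hence}\qquad
|\rho^\cP(U_k)-U_0|\le\rho^\cP\Big(\sum_i|e_i|\Big).
\end{equation}

\subsection{Divisibility and domination}

The first notion below is Definition~4 of \citet{PS}. Here and later $W$ is a
Brownian motion.

\begin{defn}[Classes of families]
The family $\rho$ is called
\begin{enumerate}[label=(\roman*),noitemsep]
\item \emph{divisible of order} $p\in[1,\infty)$, if it is defined on $L^p$,
if $h^{-1}\rho_h(W_h)\to s_\rho$ as $h\downarrow0$, and if
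\begin{equation}\label{eq:div}
\rho_h(X)\le C\sqrt h\,\|X\|_p\qquad\text{whenever }\E X=0;
\end{equation}
\item \emph{dominated}, if \eqref{eq:div} holds with $p=2$;
\item \emph{almost dominated}, if for every $\eps>0$ there are $C,h_0>0$ with
\begin{equation}\label{eq:almost}
\rho_h(X)\le\E X+C\sqrt h\,\|X\|_2+\eps h\,\|X\|_\infty
\qquad\text{for all bounded $X$ and $h\le h_0$};
\end{equation}
\item \emph{regular}, if $\rho_h(1_A)\to0$ as $P(A)\to0$ for each $h$, and
$\rho_h(X)\to\E X$ as $h\downarrow0$ for each bounded $X$.
\end{enumerate}
\end{defn}

Divisible families are regular, and they are dominated if $p\le2$. The basic
divisible family of order $p$ is the mean semi-deviation
\begin{equation}\label{eq:SD}
\SD_{p,\beta\sqrt h}(X)=\E X+\beta\sqrt h\,\|(X-\E X)_+\|_p,\qquad\beta>0.
\end{equation}
Under \eqref{eq:div}, both $\rho_h$ and \eqref{eq:kusuoka} extend to $L^p$ by
continuity. For a dominated family, subadditivity gives
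\begin{equation}\label{eq:lip}
\big|\rho_h(X)-\rho_h(X')-\E(X-X')\big|\le C\sqrt h\,\|X-X'\|_2.
\end{equation}
Moreover, $|\rho_h(X)|\le|\E X|+C\sqrt h\,\|X-\E X\|_2\le\sqrt{1+C^2h}\,\|X\|_2$.
Iterating the conditional form of this bound yields
\begin{equation}\label{eq:L2}
\|\rho^\cP(Y)\|_2\le e^{C^2T/2}\,\|Y\|_2.
\end{equation}

\begin{lem}[Approximation]\label{lem:approx}
Let $\rho$ be almost dominated. For every $\eps>0$ there is a dominated family
$\rho^\eps$ such that $|\rho_h(X)-\rho^\eps_h(X)|\le\eps h\|X\|_\infty$ for all
bounded $X$ and small $h$. For fine partitions,
\begin{equation}\label{eq:nestapprox}
|\rho^\cP(Y)-\rho^{\eps,\cP}(Y)|\le\eps T\,\|Y\|_\infty.
\end{equation}
\end{lem}

\begin{proof}
Take $C,h_0$ from \eqref{eq:almost}, put $K:=2+C^2/\eps$, and let
$\phi\in\mathcal S_h$ with $h\le h_0$. Set $m:=\int_{\{\phi>K\}}(\phi-1)$. The
set $\{\phi>K\}$ has measure at most $\eps m/C^2$. Applying \eqref{eq:almost}
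to its indicator gives $m\le\sqrt{\eps hm}+\eps h$, so that $m\le3\eps h$.
Applying \eqref{eq:almost} to $f:=\phi\wedge K-1$ gives
\[
\|f\|_2^2\le\int(\phi-1)f\le C\sqrt h\,\|f\|_2+\eps hK,
\]
so that $\|f\|_2^2\le(C^2+2\eps K)h$. Now $\tilde\phi:=1+f-\int f$ is a
nondecreasing probability density with $\|\tilde\phi-1\|_2\le\|f\|_2$ and
$\|\tilde\phi-\phi\|_1\le2m\le6\eps h$. Replacing each $\phi$ by $\tilde\phi$
in \eqref{eq:kusuoka}, and $\eps$ by $\eps/6$, defines $\rho^\eps$. For
\eqref{eq:nestapprox}, apply \eqref{eq:tele} to the intermediate values of
$\rho^{\eps,\cP}(Y)$, which are bounded by $\|Y\|_\infty$.
\end{proof}

\subsection{The risk of L\'evy increments}

A \emph{pair} $\chi=(c,\nu)$ consists of a number $c\ge0$ and a measure $\nu$
on $\R\setminus\{0\}$ with $\int x^2\dd\nu<\infty$. Let $L^\chi$ be the
centered L\'evy process with Gaussian variance $c$ and L\'evy measure $\nu$.
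Let $J(\chi)\in[0,\infty]$ be the least bound for the size of its jumps. The
pair is \emph{bounded} if $J(\chi)<\infty$. We define
\[
\gamma_h(\chi):=\frac1h\,\rho_h\big([L^\chi_h]_{J(\chi)+1}\big),\qquad
G_h(\chi):=\frac1h\,\rho_h(L_h^\chi).
\]
The first quantity is defined for all families and bounded pairs, the second
for dominated families and all pairs. We write $G^\eps_h$ for the second
quantity when the family is $\rho^\eps$.

Pairs are parametrized by the Hilbert space $H:=\R\times L^2(\R)$. Let
$\tilde\mu$ be a compensated Poisson random measure with intensity
$\mathrm dt\dd y$, independent of $W$. For $z=(v,\theta)\in H$ the L\'evy
process $vW_t+\int_0^t\!\int\theta(y)\,\tilde\mu(\mathrm du,\mathrm dy)$ is
linear in $z$ and has variance $t\|z\|^2$. Every pair arises from some $z$, and
we regard functions of pairs as functions of $z$. For a dominated family, $G_h$
is then nonnegative, sublinear and $C$-Lipschitz on $H$.

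\begin{lem}[Limit points]\label{lem:compact}
Let $\rho$ be almost dominated. For every bounded pair,
\begin{equation}\label{eq:gammaG}
\limsup_{h\downarrow0}|\gamma_h(\chi)-G_h^\eps(\chi)|\le\eps\,(J(\chi)+1),
\end{equation}
and $\gamma_h(\chi)-G_h(\chi)\to0$ if $\rho$ is dominated. Every null sequence
has a subsequence $(h_n)$ such that $G^\eps_{h_n}\to G^\eps$ on $H$ for each
$\eps\in\{1,\frac12,\frac13,\dots\}$ and $\gamma_{h_n}\to G$ on bounded pairs.
The limits satisfy $|G-G^\eps|\le\eps(J+1)$.
\end{lem}

\begin{proof}
Write $L=L^\chi$, $J=J(\chi)$ and $f(x):=(|x|-J)_+^4$, and let $\mathcal A$ be
the generator of $L$. The function $\mathcal Af$ is continuous, grows at most
quadratically and vanishes at $0$. Therefore
$\E f(L_h)=\int_0^h\E\mathcal Af(L_u)\dd u=o(h)$. The truncation error
$D:=(|L_h|-J-1)_+$ satisfies $D+D^2\le f(L_h)$. By \eqref{eq:lip}, the
truncation changes the risk under a dominated family by $o(h)$. Together with
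Lemma~\ref{lem:approx} this proves the first two assertions. For fixed $\eps$
the functions $G^\eps_h$ are equi-Lipschitz on the separable space $H$ and
vanish at $0$. A diagonal argument gives the subsequence, and
\eqref{eq:gammaG} gives the rest.
\end{proof}

We call every such $G$ a \emph{limit point} of $(\gamma_h)$.

\section{The risk-averse limit in general models}

We now fix a model. Let $\cM$ be the space of square integrable martingales
starting at $0$. Let $\lambda:=P\otimes\mathrm dt$ on the predictable sigma
algebra of $\Omega\times(0,T]$, and let $\|\cdot\|_\lambda$ be the norm of
$L^2(\lambda)$.

\subsection{The risk generator of a martingale}

Let $M\in\cM$. The singular part of $P\otimes\mathrm d\langle M\rangle$ with
respect to $\lambda$ is carried by a predictable $\lambda$-null set $S$. Put
\[
M^{\mathrm s}:=\int1_S\dd M,\qquad M^{\mathrm a}:=M-M^{\mathrm s}.
\]
The process $\langle M^{\mathrm a}\rangle$ is absolutely continuous. Hence the
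continuous part of $M^{\mathrm a}$ has quadratic variation $c_t\dd t$, and the
jump measure of $M^{\mathrm a}$ has a compensator $\nu_t(\mathrm dx)\dd t$. We
call $\chi_t(M):=(c_t,\nu_t)$ the \emph{local characteristics} of $M$. They are
unique $\lambda$-a.e. If the jumps of $M$ are bounded by $R$, then
$J(\chi(M))\le R$ a.e.

We use the representation theorem of Grigelionis
\citep[Theorem~2.1.2]{JP}. For the martingale $M^{\mathrm a}$ it states the
following. There is an extension of the model, in which all martingales remain
martingales, carrying $W$ and $\tilde\mu$ as above, such that
\begin{equation}\label{eq:grig}
M_t^{\mathrm a}=\int_0^tv_u\dd W_u
+\int_0^t\!\!\int\theta_u(y)\,\tilde\mu(\mathrm du,\mathrm dy).
\end{equation}
Here $\zeta=(v,\theta)$ is a predictable $H$-valued process on the original
model which parametrizes $\chi(M)$, and
$\|\zeta\|_\lambda=\|M^{\mathrm a}_T\|_2$. Since martingales are preserved, the
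extension does not change the conditional laws of claims.

For a partition $\cP$ and $t\in(t_i,t_{i+1}]$ put
\[
h^\cP(t):=\Delta_i,\qquad
g_t^\cP(M):=\frac1{\Delta_i}\,\rho^{t_i}(M_{t_{i+1}}-M_{t_i}),\qquad
(\Pi g)_t:=\frac1{\Delta_i}\E_{t_i}\int_{t_i}^{t_{i+1}}g_u\dd u.
\]
Bounded continuous adapted processes generate the predictable sigma algebra, so
they are dense in $L^1$ and $L^2$ of every finite measure on it. Consequently
the orthogonal projections $\Pi$ converge strongly to the identity on
$L^2(\lambda)$ as $\|\cP\|\to0$. The same holds for $H$-valued processes. For a
dominated family, \eqref{eq:lip} gives
\begin{equation}\label{eq:gP}
\Delta_i\,|g_t^\cP(M)-g_t^\cP(M')|^2
\le C^2\E_{t_i}\int_{(t_i,t_{i+1}]}\mathrm d\langle M-M'\rangle,
\qquad t\in(t_i,t_{i+1}].
\end{equation}

\begin{prop}[Risk generator]\label{prop:gen}
Let $\rho$ be dominated and $M\in\cM$. Then, as $\|\cP\|\to0$,
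\[
\int_0^T\big|g_t^\cP(M)-G_{h^\cP(t)}(\chi_t(M))\big|\dd t\to0
\qquad\text{in }L^2(P).
\]
\end{prop}

\begin{proof}
Let $\bar M$ be the martingale \eqref{eq:grig} with the integrand $\Pi\zeta$.
On $(t_i,t_{i+1}]$ this integrand is constant and $\F_{t_i}$-measurable, so
$g^\cP(\bar M)=G_{h^\cP}(\Pi\zeta)$. By \eqref{eq:gP} and the Lipschitz
property of $G_h$,
\[
\big\|g^\cP(M^{\mathrm a})-G_{h^\cP}(\zeta)\big\|_\lambda
\le2C\,\|\zeta-\Pi\zeta\|_\lambda\to0.
\]

It remains to show that the singular part does not contribute. Put
$A:=\langle M^{\mathrm s}\rangle$ and $\alpha_i:=\E_{t_i}(A_{t_{i+1}}-A_{t_i})$.
By \eqref{eq:gP},
\[
\int_0^T|g_t^\cP(M)-g_t^\cP(M^{\mathrm a})|\dd t\le C\,\Sigma,\qquad
\Sigma:=\sum_i\sqrt{\Delta_i\alpha_i}\le\Big(T\sum_i\alpha_i\Big)^{1/2}.
\]
We prove that $\Sigma\to0$ in $L^2$. The sum $\Sigma$ is subadditive in $A$.
In the decomposition $A=A\wedge m+(A-m)_+$, the second term contributes at most
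$(T\E(A_T-m)_+)^{1/2}$ to its norm. We may therefore assume that $A_T\le m$,
and $\mathrm dA$ is still carried by $S$. Then
\[
\E\Big(\sum_i\alpha_i\Big)^2\le2\E\sum_i\alpha_i\E_{t_i}(A_T-A_{t_i})\le2m^2.
\]
Thus $\Sigma$ is bounded in $L^4$, and it suffices to show that $\E\Sigma\to0$.
Let $K$ be continuous and adapted with values in $[0,1]$. Splitting each term
with the weights $K_{t_i}$ and $1-K_{t_i}$, the Cauchy--Schwarz inequality
gives
\[
\E\Sigma\le\Big(m\E\sum_iK_{t_i}\Delta_i\Big)^{1/2}
+\Big(T\E\sum_i(1-K_{t_i})(A_{t_{i+1}}-A_{t_i})\Big)^{1/2}.
\]
The right-hand side tends to
$(m\E\int K\dd t)^{1/2}+(T\E\int(1-K)\dd A)^{1/2}$. This is arbitrarily small
if $K$ is close to $1_S$ in $L^1(\lambda+P\otimes\mathrm dA)$.
\end{proof}

The next lemma passes from single periods to the whole horizon. It applies on
every interval $[t,T]$, as $\F_0$ need not be trivial.

\begin{lem}[Verification]\label{lem:verify}
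Let $V_t=V_0+M_t-\int_0^tg_u\dd u$ with $V_0\in L^2(\F_0)$, $M\in\cM$ and
$g\in L^2(\lambda)$, and let $\|\cP_n\|\to0$. Assume that either
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\rho$ is dominated and $G_{h^{\cP_n}}(\chi(M))\to g$ a.e., or
\item $\rho$ is almost dominated, $V$ is bounded and
$\gamma_{h^{\cP_n}}(\chi(M))\to g$ a.e.
\end{enumerate}
Then $\rho^{\cP_n}(V_T)\to V_0$ in $L^2$.
\end{lem}

\begin{proof}
Let first $\rho$ be dominated, and assume only that
$\limsup_n|G_{h^{\cP_n}}(\chi(M))-g|\le\eta$ a.e.\ for a constant $\eta$. We
write $o(1)$ for terms tending to zero in $L^2(P)$. For $\cP=\cP_n$ let
$e_i:=\rho^{t_i}(V_{t_{i+1}}-V_{t_i})$. By \eqref{eq:lip},
\[
\Big|e_i-\int_{t_i}^{t_{i+1}}\big(g^\cP(M)-\Pi g\big)\dd t\Big|
\le C\Delta_i\Big(\E_{t_i}\int_{t_i}^{t_{i+1}}g^2\dd t\Big)^{1/2}.
\]
The sum of the right-hand sides has $L^2$ norm at most
$C\sqrt{T\|\cP\|}\,\|g\|_\lambda$. Proposition~\ref{prop:gen} and $\Pi g\to g$
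now give
\[
\sum_i|e_i|\le\int_0^T\big|G_{h^\cP}(\chi(M))-g\big|\dd t+o(1)\le\eta T+o(1).
\]
The last step is dominated convergence, as $G_h(\zeta_t)\le C\|\zeta_t\|$. From
\eqref{eq:tele} and \eqref{eq:L2} we obtain
\begin{equation}\label{eq:slack}
|\rho^{\cP_n}(V_T)-V_0|\le\eta T+o(1).
\end{equation}
Case~(a) is $\eta=0$. In case~(b) the jumps of $M$ are bounded by
$R:=2\|V\|_\infty$. By \eqref{eq:gammaG}, the estimate \eqref{eq:slack} holds
for $\rho^\eps$ with $\eta=\eps(R+1)$. Combine it with \eqref{eq:nestapprox}
and let $\eps\to0$.
\end{proof}

\subsection{The backward equation}

Given a function $G$ of pairs, we look for an adapted c\`adl\`ag process $V$
and for $M\in\cM$ with
\begin{equation}\label{eq:bsde}
V_t=Y+\int_t^TG\big(\chi_u(M)\big)\dd u-(M_T-M_t),\qquad t\in[0,T].
\end{equation}
Equations whose driver is a Lipschitz functional of the martingale part are
studied by \citet{LLQ} and \citet{KR}. The contraction argument in the next
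lemma is the standard one.

\begin{lem}[Lipschitz drivers]\label{lem:bsde}
Let $G$ be the pointwise limit on $H$ of $G_{h_n}$ for a dominated family and a
null sequence $(h_n)$, or let $G(c,\nu)=C\sqrt c$. Then, for $a\ge0$ and
$M,M'\in\cM$,
\begin{equation}\label{eq:driverlip}
\E\int_0^Te^{at}\big|G(\chi_t(M))-G(\chi_t(M'))\big|^2\dd t
\le C^2\E\int_0^Te^{at}\dd\langle M-M'\rangle_t.
\end{equation}
Equation~\eqref{eq:bsde} has a unique solution for every claim $Y\in L^2$.
\end{lem}

\begin{proof}
In the first case, Proposition~\ref{prop:gen} shows that
$g^{\cP_n}(M)\to G(\chi(M))$ in $\lambda$-measure along the partitions of step
$h_n$. So \eqref{eq:driverlip} follows from \eqref{eq:gP} and Fatou's lemma. In
the second case it follows from the Kunita--Watanabe inequality.

For $M\in\cM$ let $\Gamma M\in\cM$ be the martingale part of
$\E_t\big(Y+\int_t^TG(\chi_u(M))\dd u\big)$. Solutions correspond to fixed
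points of $\Gamma$. For two inputs, let $\hat V$, $\hat g$ and $\hat M$ be the
differences of these processes, of their drivers and of their martingale parts.
Since $\hat V_T=0$, It\^o's formula for $e^{at}\hat V_t^2$ gives
\begin{equation}\label{eq:energy}
\E\int_0^Te^{at}\dd\langle\hat M\rangle_t
\le\E\int_0^Te^{at}\big(2\hat V_t\hat g_t-a\hat V_t^2\big)\dd t.
\end{equation}
For $a>0$ the bracket on the right is at most $\hat g_t^2/a$. By
\eqref{eq:driverlip}, $\Gamma$ is a contraction in an equivalent norm of $\cM$
if $a>C^2$.
\end{proof}

The driver of an almost dominated family need not be Lipschitz. We solve the
equation by approximation.

\begin{thm}[Existence of the limit]\label{thm:exist}
Assume that
\begin{enumerate}[noitemsep]
\item[\textup{(D)}] the family $\rho$ is almost dominated, and
\item[\textup{(L)}] $G(\chi):=\lim_{h\downarrow0}\gamma_h(\chi)$ exists for
every bounded pair $\chi$.
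\end{enumerate}
Then, in every model and for every bounded claim $Y$, Equation~\eqref{eq:bsde}
has exactly one solution with bounded $V$, and $\rho^{t:T}(Y)=V_t$ for all $t$.
\end{thm}

\begin{proof}
Put $R:=2\|Y\|_\infty$. Take $(h_n)$ and $G^\eps$ from Lemma~\ref{lem:compact},
let $(V^\eps,M^\eps)$ solve \eqref{eq:bsde} with the driver $G^\eps$, and put
$g^\eps:=G^\eps(\chi(M^\eps))$. By Lemma~\ref{lem:verify}(a), $V^\eps_t$ is the
limit of $\rho^{\eps,\cP_n}(Y)$ along the partitions of $[t,T]$ of step $h_n$.
With \eqref{eq:nestapprox} this shows
\[
|V^\eps|\le R/2,\qquad|V^\eps-V^{\eps'}|\le(\eps+\eps')\,TR/2.
\]
In particular the jumps of $M^\eps$ are bounded by $R$. Further, $g^\eps\ge0$
and $\E\int_0^Tg^\eps\dd t=\E(V_0^\eps-Y)\le R$. The estimate
\eqref{eq:energy} with $a=0$ therefore gives
\[
\E\langle M^\eps-M^{\eps'}\rangle_T\le2(\eps+\eps')\,TR^2.
\]
Hence $V^\eps\to V$ uniformly and $M^\eps\to M$ in $\cM$, and the jumps of $M$
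are bounded by $R$. Fix $\eps'$ and let $C'$ be the constant of $\rho^{\eps'}$.
Comparing both drivers with $G^{\eps'}$ and using \eqref{eq:driverlip}, we find
\[
\|g^\eps-G(\chi(M))\|_\lambda
\le(\eps+2\eps')(R+1)\sqrt T+C'\,\|M^\eps_T-M_T\|_2.
\]
Letting $\eps\to0$ and then $\eps'\to0$ shows that $(V,M)$ solves
\eqref{eq:bsde}.

Now let $(V,M)$ be any solution with bounded $V$. Its driver lies in
$L^2(\lambda)$, because $|G-G^1|\le J+1$. By (L), Lemma~\ref{lem:verify}(b)
applies to every sequence of partitions of $[t,T]$ with vanishing mesh. Thus
$V_t=\rho^{t:T}(Y)$, which also proves uniqueness.
\end{proof}

\begin{rem}
The driver does not involve $M^{\mathrm s}$. Risk which is resolved at
predictable times, or along a singular clock such as a local time, earns no
premium in the limit.
\end{rem}

\subsection{Necessity of the conditions}

If (D) fails, there are claims which are small in $L^2$ and have a substantial
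nested risk.

\begin{lem}[Small claims with large risk]\label{lem:bad}
Suppose that $\rho$ is not almost dominated. Then there are $\kappa>0$, a null
sequence $(h_n)$ and Borel functions $f_n\colon\R^{k_n}\to[0,2]$, where
$k_n:=\lfloor T/h_n\rfloor$, with the following property. In any model, let
$\xi_{n,j}$, $1\le j\le k_n$, be standard normal, $\F_{jh_n}$-measurable and
independent of $\F_{(j-1)h_n}$. Then $Y_n:=f_n(\xi_{n,1},\dots,\xi_{n,k_n})$
and the partitions $\cP_n$ of step $h_n$ satisfy
\[
\sum_n\E Y_n^2<\infty\qquad\text{and}\qquad\rho^{\cP_n}(Y_n)\ge\kappa.
\]
\end{lem}

\begin{proof}
There are $\eps>0$, $h_n\le T/n$ and bounded $X_n$ with
\[
m_n:=\rho_{h_n}(X_n)-\E X_n>n\sqrt{h_n}\,\|X_n\|_2+2\eps h_n\|X_n\|_\infty.
\]
The centered variable $X_n':=\eps h_n(X_n-\E X_n)/m_n$ satisfies
\[
|X_n'|\le1,\qquad\|X_n'\|_2\le\eps\sqrt{h_n}/n,\qquad\rho_{h_n}(X'_n)=\eps h_n.
\]
Transform each $\xi_{n,j}$ into a copy of $X_n'$ and let $(S_j)$ be the partial
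sums of these copies. Put $\tau:=\inf\{j:|S_j|\ge1\}\wedge k_n$ and
$Y_n:=|S_\tau|$. Then $Y_n\le2$ and $\E Y_n^2\le\eps^2T/n^2$. By
\eqref{eq:tele}, $\rho^{\cP_n}(S_\tau-\eps h_n\tau)=0$. Since $Y_n\ge1$ on
$\{\tau<k_n\}$, it follows that
\[
\frac{\eps T}2\le\eps h_nk_n=\rho^{\cP_n}\big(S_\tau+\eps h_n(k_n-\tau)\big)
\le(1+\eps T)\,\rho^{\cP_n}(Y_n).\qedhere
\]
\end{proof}

A gliding hump argument merges such claims into a single one. It uses that, for
a regular family and a fixed partition, $\rho^\cP$ is continuous under bounded
convergence in probability. Indeed, let $\omega_h(u):=\rho_h(1_A)$ for
$P(A)=u$. Then
\[
\rho_h\big(|X|\bigm|\F_t\big)
\le\eps+\|X\|_\infty\,\omega_h\big(P(|X|>\eps\mid\F_t)\big),
\]
and $\omega_h(0+)=0$. The claim follows by induction over the cells.

\begin{lem}[Oscillation]\label{lem:hump}
Let $\rho$ be regular and $\F_0$ be trivial. Suppose that $0\le Y_n\le2$,
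$\E Y_n\to0$, $\|\cP_n\|\to0$, $\rho^{\cP_n}(Y_n)\ge\kappa>0$, and that
$\rho^{0:T}(Y_n)$ exists and tends to zero. Then there is a bounded claim $Y$
for which $\rho^{0:T}(Y)$ does not exist.
\end{lem}

\begin{proof}
Put $\kappa_j:=2^{-j-1}\kappa$. We choose indices $n_j$ and partitions
$\mathcal Q_j$ in turn. Take $n_j>n_{j-1}$ so large that $\E Y_{n_j}$,
$\rho^{0:T}(Y_{n_j})$ and all $\rho^{\mathcal Q_l}(Y_{n_j})$ with $l<j$ are less
than $\kappa_j$. Then take $\mathcal Q_j$ of mesh at most $1/j$ with
$\rho^{\mathcal Q_j}(Y_{n_l})<\kappa_l$ for all $l\le j$. For
$Y:=\sup_jY_{n_j}$ and all $l,m$ we have
\[
\rho^{\mathcal Q_l}(Y)\le\frac\kappa2+\rho^{\mathcal Q_l}\Big(\sup_{j>m}Y_{n_j}\Big),
\]
and the last term vanishes as $m\to\infty$. On the other hand,
$\rho^{\cP_{n_j}}(Y)\ge\kappa$ for all $j$.
\end{proof}

\begin{thm}[Characterization of existence]\label{thm:necessary}
Let $\rho$ be regular. Then $\rho^{0:T}(Y)$ exists in every model and for every
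bounded claim $Y$ if and only if \textup{(D)} and \textup{(L)} hold.
\end{thm}

\begin{proof}
Sufficiency is Theorem~\ref{thm:exist}. Suppose now that all limits exist.

Assume that (D) fails, and take $(h_n)$ from Lemma~\ref{lem:bad}. Let all
$\xi_{n,j}$ be independent and standard normal, and let $\F_t$ be the
completion of $\sigma(\xi_{n,j}:jh_n\le t)$. This filtration is right
continuous, because $\E_{t+u}X=\E_tX$ for small $u>0$ whenever $X$ depends on
finitely many $\xi_{n,j}$.

For $\phi\in\mathcal S_h$ the function $u\mapsto\int_{1-u}^1(\phi-1)$ is
concave, vanishes at $0$ and $1$, and has maximum $\frac12\|\phi-1\|_1$. Hence
$\|\phi-1\|_1\le4\big(\omega_h(\frac12)-\frac12\big)$, and regularity shows
that $\rho_h\to\E$ uniformly on bounded subsets of $L^\infty$. In
$\rho^\cP(Y_n)$ only the cells containing one of the $k_n$ times $jh_n$ have an
effect. It follows that $\rho^{0:T}(Y_n)=\E Y_n\to0$. Lemma~\ref{lem:hump} now
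gives a contradiction, so (D) holds.

Let $\chi$ be a bounded pair. By \eqref{eq:gammaG}, $\gamma_h(\chi)$ stays
bounded as $h\downarrow0$. Suppose that it has two accumulation points $a<a'$.
In the model generated by $L=L^\chi$ let $\tau:=\inf\{t:|L_t|\ge1\}\wedge T$.
Apply Lemma~\ref{lem:verify}(b) to the bounded process
$L_{t\wedge\tau}-a(t\wedge\tau)$, along partitions whose steps realize $a$, and
likewise for $a'$. As the limits exist,
\[
\rho^{0:T}(L_\tau-a\tau)=0=\rho^{0:T}(L_\tau-a'\tau).
\]
Subadditivity gives $\rho^{0:T}(-\tau)\ge0$. However,
$-\tau\le-u+u1_{\{\tau<u\}}$, and $P(\tau<u)\to0$ as $u\downarrow0$. By
\eqref{eq:nestapprox} and \eqref{eq:L2} we have
$\rho^{0:T}(1_{\{\tau<u\}})<1$ for small $u$, so $\rho^{0:T}(-\tau)<0$. This
contradiction proves~(L).
\end{proof}

\begin{rem}
Regularity cannot simply be omitted. For $\rho_h=\esssup$ the nested risk does
not depend on the partition, while (D) fails.
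\end{rem}

\section{Pricing with a constant Sharpe ratio}

This section decides when the limit depends on the family through one number
only.

\subsection{The good-deal bound}

For $s\ge0$ let $\mathcal Q^s$ be the set of measures $Q$ with density
$\exp(N_T-\frac12\langle N\rangle_T)$, where $N\in\cM$ is continuous and
$\mathrm d\langle N\rangle\le s^2\dd t$. For claims $Y\in L^2$ put
\[
\cE_t^s(Y):=\esssup_{Q\in\mathcal Q^s}\E_Q(Y\mid\F_t).
\]
In a Brownian filtration this is the model of drift ambiguity of \citet{CE}. By
the Cauchy--Schwarz inequality, $\cE^s_t$ is Lipschitz on $L^2$ with constant
$e^{s^2T/2}$. The next lemma is the usual Girsanov argument.

\begin{lem}\label{lem:gooddeal}
The solution of \eqref{eq:bsde} with $G(c,\nu)=s\sqrt c$ is $V_t=\cE_t^s(Y)$.
If $Y\le Y'$ and $\cE_0^s(Y)=\cE_0^s(Y')$, then $Y=Y'$.
\end{lem}

\begin{proof}
Under $Q\in\mathcal Q^s$ the process $V$ is a local martingale plus
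$\langle M,N\rangle-s\int\sqrt c\dd t$. The Kunita--Watanabe inequality gives
$|\mathrm d\langle M,N\rangle|\le s\sqrt c\dd t$. The density of $Q$ and the
variables $\sup_t|V_t|$ and $\int_0^T\sqrt c\dd t$ are in $L^2(P)$, so $V$ is a
$Q$-supermartingale. It is a martingale if $N$ is the integral of
$s\,c^{-1/2}1_{\{c>0\}}$ against the continuous part of $M^{\mathrm a}$. This
proves the first assertion. For this optimal $Q$ we have
$\E_Q(Y'\mid\F_0)\le\cE^s_0(Y')=\E_Q(Y\mid\F_0)$, and $Q\sim P$ gives the
second.
\end{proof}

\subsection{The role of jumps}

\begin{defn}[Jump intensity and jump neutrality]
A model \emph{has a jump intensity} if there are a stopping time $\tau>0$ with
$P(\tau\le T)>0$ and a bounded predictable process $\ell\ge0$ such that
$1_{\{\tau\le t\}}-\int_0^t\ell_u\dd u$ is a martingale. A family is \emph{jump
neutral} if
\[
\rho_h(B_h)=h+o(h)\qquad\text{and}\qquad\rho_h(-B_h)=-h+o(h),
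\]
where $B_h$ is a Bernoulli variable with mean $h$.
\end{defn}

A model has no jump intensity if its martingales are continuous or jump at
predictable times only. In a model without a jump intensity, every $M\in\cM$
has $\nu=0$ a.e. Otherwise the set $D:=\{\eps\le\nu_t(|x|>\eps)\le1/\eps\}$ is
not $\lambda$-null for some $\eps>0$. The first time in $D$ at which
$M^{\mathrm a}$ has a jump of size exceeding $\eps$ is then a stopping time as
in the definition.

\begin{lem}\label{lem:structure}
Let $\rho$ be almost dominated and let $G=\lim\gamma_{h_n}$ be a limit point.
\begin{enumerate}[label=(\roman*),noitemsep]
\item $G\ge0$ and $G(c,0)=G(1,0)\sqrt c$.
\item For each sign, $G(0,\ell\delta_{\pm1})$ is nondecreasing in $\ell$ and
vanishes for all $\ell>0$ or for none. Moreover,
$G(0,\delta_{\pm1})=\lim h_n^{-1}\big(\rho_{h_n}(\pm B_{h_n})\mp h_n\big)$.
\item If $G(0,\delta_1)=G(0,\delta_{-1})=0$, then $G(c,\nu)=G(1,0)\sqrt c$ for
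all bounded pairs.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:compact}, $G$ is nonnegative and sublinear on
$\R\times(L^2\cap L^\infty)$. It is also continuous in the norm of $H$ on each
set $\{\|\theta\|_\infty\le R\}$. This gives~(i).

The pair $(0,\ell\delta_{\pm1})$ is parametrized by $\theta=\pm1_A$ for any set
$A$ of measure $\ell$. So $G(0,\ell\delta_{\pm1})$ is subadditive in $\ell$. It
is nondecreasing, because adding an independent centered variable does not
decrease $\rho^\eps_h$. These two properties give the dichotomy. A Poisson
variable with mean $h$ can be coupled to agree with $B_h$ outside an event of
probability at most $h^2$. By \eqref{eq:almost}, the indicator of that event
has risk $o(h)$. This proves the formula in~(ii).

In (iii), sublinearity and (ii) show that $G$ vanishes at $z=(0,\theta)$ for
simple $\theta\in L^2$. By continuity it vanishes there for all
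$\theta\in L^2\cap L^\infty$. A sublinear function which vanishes on a subspace
is invariant under translations by that subspace.
\end{proof}

\begin{thm}[Characterization of the Sharpe ratio limit]\label{thm:sharpe}
Fix a family $\rho$, a model and $s\ge0$, and consider the conditions
\begin{enumerate}[noitemsep]
\item[\textup{(D)}] $\rho$ is almost dominated;
\item[\textup{(G)}] $h^{-1}\rho_h([W_h]_1)\to s$ as $h\downarrow0$;
\item[\textup{(J)}] $\rho$ is jump neutral, or the model has no jump intensity.
\end{enumerate}
If all three hold, then $\rho^{t:T}(Y)=\cE^s_t(Y)$ for all $t$ and all bounded
claims $Y$.

Conversely, suppose that $\rho^{0:T}(Y)=\cE_0^s(Y)$ for all bounded claims. If
the model carries an $(\F_t)$-Brownian motion, then all three conditions hold.
In an arbitrary model, \textup{(J)} holds provided that \textup{(D)} does.
\end{thm}

\begin{proof}
Assume the three conditions. Lemma~\ref{lem:structure}, applied to all limit
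points, shows that $\gamma_h(c,0)\to s\sqrt c$. If $\rho$ is jump neutral, it
shows that $\gamma_h(c,\nu)\to s\sqrt c$ for all bounded pairs. The solution
$V=\cE^s(Y)$ in Lemma~\ref{lem:gooddeal} is bounded. Under either alternative
in (J), its martingale part satisfies $\gamma_h(\chi(M))\to s\sqrt c$ a.e.
Lemma~\ref{lem:verify}(b) gives the assertion.

For the converse, suppose that there is a Brownian motion and that (D) fails.
Form the claims $Y_n$ of Lemma~\ref{lem:bad} from its normalized increments,
and put $Z_m:=\sup_{n\ge m}Y_n$. Then
$\cE_0^s(Z_m)=\lim_n\rho^{\cP_n}(Z_m)\ge\kappa$, whereas $Z_m\to0$ in $L^2$.
This contradicts the continuity of $\cE^s_0$.

Now assume (D) and let $G$ be any limit point. Let $M\in\cM$ be bounded, with
$G(\chi(M))$ bounded. Lemma~\ref{lem:verify}(b) with the hypothesis, and
Lemma~\ref{lem:gooddeal}, give
\[
\cE_0^s\Big(M_T-\int_0^TG(\chi_t(M))\dd t\Big)=0
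=\cE_0^s\Big(M_T-\int_0^Ts\sqrt{c_t}\dd t\Big).
\]
If $G(\chi(M))-s\sqrt c$ does not change sign, it therefore vanishes a.e., by
the second part of Lemma~\ref{lem:gooddeal}. For a Brownian motion stopped on
leaving $(-1,1)$ this yields $G(1,0)=s$. If the model has a jump intensity, the
martingales $\pm(1_{\{\tau\le t\}}-\int_0^t\ell_u\dd u)$ yield
$G(0,\ell_t\delta_{\pm1})=0$ a.e. Since $\ell>0$ on a set of positive measure,
$G(0,\delta_{\pm1})=0$ by Lemma~\ref{lem:structure}(ii). The limit point was
arbitrary, so (G) and (J) follow.
\end{proof}

\section{Divisible families and the critical order}

We return to the families of \citet{PS} and begin with the orders $p\le2$.

\begin{thm}[Orders $p\le2$]\label{thm:small}
Let $\rho$ be divisible of order $p$.
\begin{enumerate}[label=(\roman*)]
\item If $p<2$, then $\rho^{t:T}(Y)=\cE^{s_\rho}_t(Y)$ in every model, for all
$t$ and all claims $Y\in L^2$. The convergence holds in $L^2$.
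\item If $p=2$, the same is true in every model without a jump intensity.
\item The mean semi-deviation \eqref{eq:SD} of order $2$ satisfies
\textup{(D)} and \textup{(L)} with
\[
G(c,\nu)=\beta\Big(\frac c2+\int x_+^2\,\nu(\mathrm dx)\Big)^{1/2}.
\]
In every model with a jump intensity, its nested limit differs from
$\cE^{s_\rho}_0$ for some bounded claim.
\end{enumerate}
\end{thm}

\begin{proof}
The family is dominated, and (G) holds with $s=s_\rho$ by
Lemma~\ref{lem:compact}. If $p<2$, then
$0\le\rho_h(\pm B_h)\mp h\le2Ch^{1/2+1/p}=o(h)$, so $\rho$ is jump neutral.
Theorem~\ref{thm:sharpe} gives (i) and (ii) for bounded claims. They extend to
$L^2$ by \eqref{eq:L2} and the continuity of $\cE_t^s$.

For (iii), let $\nu$ be finite with bounded support. Conditioning on the number
of jumps gives $\E(L_h^\chi)_+^2=h\big(\frac c2+\int x_+^2\dd\nu\big)+o(h)$.
Such pairs arise from a dense subset of $H$, and the $G_h$ are equi-Lipschitz.
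So $G_h\to G$ on $H$, and (L) follows from Lemma~\ref{lem:compact}. Since
$G(0,\delta_1)=\beta>0$, the family is not jump neutral. The last sentence of
Theorem~\ref{thm:sharpe} completes the proof.
\end{proof}

\begin{rem}[Default risk]
Let the model be generated by an exponential time $\tau$ with rate $\ell$, and
let $Y=1_{\{\tau\le T\}}$. Every divisible family of order $p<2$ has the limit
$1-e^{-\ell T}$, without any premium. For the semi-deviation of order $2$, the
value $v$ before default solves $v'=-(\ell+\beta\sqrt\ell)(1-v)$ by
\eqref{eq:bsde}. The limit is thus $1-e^{-(\ell+\beta\sqrt\ell)T}$.
\end{rem}

For arbitrary $p$ we consider the model generated by a multidimensional
Brownian motion, and the diffusion
\begin{equation}\label{eq:sde}
\mathrm dX_t=b(t,X_t)\dd t+\sigma(t,X_t)\dd W_t,\qquad X_0=x\in\R^d.
\end{equation}
The coefficients are measurable. They are Lipschitz and of linear growth in the
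state, uniformly in time. The matrix $\sigma$ may be degenerate.

\begin{thm}[Diffusions, all orders]\label{thm:diffusion}
Let $\rho$ be divisible of any order, and let $F\colon C([0,T];\R^d)\to\R$ be
continuous and of polynomial growth. Then
$\rho^{0:T}(F(X))=\cE_0^{s_\rho}(F(X))$.
\end{thm}

\begin{proof}
We may assume that $p\ge2$, and we compare $\rho$ with a family of order $1$.
Let $\eps\in(0,1)$. The letter $C'$ denotes constants which depend neither on
$\eps$ nor on the partition.

Let $q>q'$ be the exponents conjugate to $p$ and $2p$. For
$\phi\in\mathcal S_h$, the function $\psi:=(\phi-1)/\sqrt h$ satisfies
$\|\psi\|_q\le2C$ by \eqref{eq:div}. Hence there is $K$, independent of $h$ and
$\phi$, such that $\psi_K:=[\psi]_K-\int[\psi]_K$ satisfies
$\|\psi-\psi_K\|_{q'}\le\eps$. The sublinear functional
$D_h(Z):=\sup_\phi\int\psi_KF_Z^{-1}$ then obeys
\[
\big|\rho_h(Z)-\E Z-\sqrt h\,D_h(Z)\big|\le\eps\sqrt h\,\|Z-\E Z\|_{2p}.
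\]
Let $\xi$ be standard normal, $s':=s_\rho+2\eps\|\xi\|_{2p}$ and
$a_h:=(s'-D_h(\xi))/\E|\xi|$. For small $h$ we have $0\le a_h\le C'\eps$.
Define
\[
\hat\rho_h(Z):=\E Z+\sqrt h\,\big(D_h(Z)+a_h\E|Z-\E Z|\big).
\]
This is a supremum of expectations against densities within $2(K+a_h)\sqrt h$
of $1$, so it is a risk measure for small $h$. The family $\hat\rho$ is
divisible of order $1$ with $s_{\hat\rho}=s'$. It satisfies \eqref{eq:div} for
the exponent $p$ with a constant $C'$, since $\|\psi_K\|_q\le4C$. Finally,
\begin{equation}\label{eq:hat}
|\rho_h(Z)-\hat\rho_h(Z)|\le C'\eps\sqrt h\,\|Z-\E Z\|_{2p}.
\end{equation}

Let $F$ be Lipschitz, and let $U_i$ be the value of the recursion
$\hat\rho^\cP(F(X))$ at time $t_i$. By the Markov property and backward
induction, $U_i=f_i(X_{\cdot\wedge t_i})$. Here $f_i(y)$ is the nested risk over
$[t_i,T]$ of $F$, evaluated at the path $y$ continued by \eqref{eq:sde}.
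Lemma~\ref{lem:moment} in the appendix shows that $f_i$ is $C'$-Lipschitz.
Therefore
\[
|U_{i+1}-f_{i+1}(X_{\cdot\wedge t_i})|
\le C'\sup_{t_i\le t\le t_{i+1}}|X_t-X_{t_i}|,
\]
and \eqref{eq:hat} gives
$|\rho^{t_i}(U_{i+1}-U_i)|\le C'\eps\Delta_i(1+|X_{t_i}|)$. By \eqref{eq:tele}
and Lemma~\ref{lem:moment},
\[
|\rho^\cP(F(X))-\hat\rho^\cP(F(X))|\le C'\eps.
\]
Theorem~\ref{thm:small}(i) shows that $\hat\rho^\cP(F(X))\to\cE_0^{s'}(F(X))$.
If $c$ belongs to the solution for $s_\rho$ in Lemma~\ref{lem:gooddeal}, then
$\cE_0^{s_\rho}(Y)=\cE_0^{s'}\big(Y-(s'-s_\rho)\int_0^T\sqrt c\dd t\big)$. So
$\cE_0^{s'}(Y)\to\cE_0^{s_\rho}(Y)$ as $\eps\to0$, and the theorem holds for
Lipschitz $F$.

A bounded continuous $F$ is the pointwise limit of an increasing and of a
decreasing sequence of bounded Lipschitz functions. Monotonicity and the
$L^2$-continuity of $\cE^s_0$ settle this case. The general case follows from
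$|F-[F]_m|\le F^2/m$ and Lemma~\ref{lem:moment}.
\end{proof}

\begin{rem}[The pricing equation]
Let $b$ and $\sigma$ also be continuous, let $\Psi$ be continuous and of
polynomial growth, and let $X$ start at $x$ at time $t$. By
Theorem~\ref{thm:diffusion}, the value function
$V(t,x):=\rho^{t:T}(e^{-r(T-t)}\Psi(X_T))$ exists. It is the initial value of
the Brownian backward equation with driver $s_\rho|Z|$. The nonlinear
Feynman--Kac formula \citep{PP,Pardoux} states that such initial values form a
continuous viscosity solution of the associated semilinear equation. Hence
\[
V_t+b\cdot\nabla V+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2V)
+s_\rho|\sigma^\top\nabla V|-rV=0,\qquad V(T,\cdot)=\Psi,
\]
holds in the viscosity sense, and classically wherever $V$ is $C^{1,2}$. For
these data we recover Theorem~15 of \citet{PS} without its H\"older condition.
\end{rem}

For $p>2$, the continuity of $F$ in Theorem~\ref{thm:diffusion} cannot be
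replaced by measurability.

\begin{thm}[Orders $p>2$]\label{thm:large}
Let $\rho$ be divisible and not almost dominated. The mean semi-deviation
\eqref{eq:SD} of any order $p>2$ is such a family. In the model generated by a
Brownian motion there is a bounded claim $Y$ for which $\rho^{0:T}(Y)$ does not
exist.
\end{thm}

\begin{proof}
For the semi-deviation, $\rho_h(B_h)-h=\beta(1-h)h^{1/2+1/p}$. If $p>2$ this is
not $O(h)$, so \eqref{eq:almost} fails.

Form the claims $Y_n$ of Lemma~\ref{lem:bad} from the normalized Brownian
increments. As $\rho$ is regular, $\rho^{\cP_n}$ is continuous under bounded
convergence in probability. We may thus replace $f_n$ by a continuous function
with values in $[0,2]$, keeping $\|Y_n\|_2\to0$ and
$\rho^{\cP_n}(Y_n)\ge\kappa/2$. Theorem~\ref{thm:diffusion} gives
$\rho^{0:T}(Y_n)=\cE_0^{s_\rho}(Y_n)\to0$, and Lemma~\ref{lem:hump} applies.
\end{proof}

\section{Summary}

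A regular family of law invariant coherent risk measures has a nested limit in
all models and for all bounded claims exactly when it is almost dominated and
converges on truncated L\'evy increments. The limit solves a backward equation
whose driver sees only the absolutely continuous characteristics of the value
process.

In models with a Brownian motion, the limit is the good-deal bound with a
constant Sharpe ratio exactly under the conditions (D), (G) and (J). For
divisible families these conditions always hold below the order $2$. At the
order $2$ jumps may earn a premium of their own. Above it the limit exists for
continuous functionals of polynomial growth of Lipschitz diffusions, and it may
fail to exist for measurable ones.

\appendix
\section{Moment bounds under nested risk}

\begin{lem}\label{lem:moment}
Let $\rho$ satisfy \eqref{eq:div}, and let $X$ and $X'$ solve \eqref{eq:sde}
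from the points $x$ and $x'$ at the initial time of $\cP$. For every $m\ge1$,
\[
\rho^\cP\Big(\sup_t|X_t|^m\Big)\le C'(1+|x|)^m,\qquad
\rho^\cP\Big(\sup_t|X_t-X_t'|^m\Big)\le C'|x-x'|^m.
\]
The constant $C'$ depends only on $m$, $p$, $C$, $T$ and the coefficients.
\end{lem}

\begin{proof}
We work in the filtration generated by the Brownian increments after $t_0$. Let
$D$ be $(1,X)$ or $X-X'$, and put
$O_i:=\sup_{t_i\le t\le t_{i+1}}|D_t-D_{t_i}|$. The standard estimates for
Lipschitz equations give, for every $l\ge2$,
\begin{equation}\label{eq:cell}
|\E_{t_i}(D_{t_{i+1}}-D_{t_i})|\le C'\Delta_i|D_{t_i}|,\qquad
\E_{t_i}O_i^l\le C_l\,\Delta_i^{l/2}|D_{t_i}|^l.
\end{equation}
The functional $\rho^\cP$ is continuous, sublinear, monotone and translation
equivariant on $L^p$. By the Hahn--Banach theorem there is a probability
$Q\ll P$ with $\E_Q\le\rho^\cP$ on $L^p$ and with equality at $\sup_t|D_t|^m$.
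For $Z\in L^p(\F_{t_{i+1}})$ and $A\in\F_{t_i}$ we have
$\rho^\cP\big(1_A(Z-\rho^{t_i}(Z))\big)=0$. Hence
$\E_Q(Z\mid\F_{t_i})\le\rho^{t_i}(Z)$, and applying this to $\pm Z$ gives
\[
\big|\E_Q(Z\mid\F_{t_i})-\E_{t_i}Z\big|
\le2C\sqrt{\Delta_i}\,\big(\E_{t_i}|Z|^p\big)^{1/p}\qquad Q\text{-a.s.}
\]
So \eqref{eq:cell} also holds under $Q$, with larger constants.

Let $u_j$ be the squared norm of $\sup_{t\le t_j}|D_t|$ in $L^{m\vee2}(Q)$.
Split $(D_{t_i})_i$ into its $Q$-compensator and a martingale, and bound the
fluctuations inside the cells by $(\sum_{i<j}O_i^2)^{1/2}$. The inequalities of
Burkholder and Minkowski give
\[
u_j\le C'|D_{t_0}|^2+C'\sum_{i<j}\Delta_iu_i.
\]
The discrete Gronwall lemma completes the proof.
\end{proof}

\end{document}
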